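# Sampling by Value of Information: Exact Error Rates When Runners-Up Tie

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo selection algorithm can place its next sample by estimating the value of information (VOI) of each arm. We determine how fast the error probability of such rules falls with the budget $T$ when two arms tie for second place, no other means coincide, and the best arm can yield a reward below the tied mean. For rewards in $[0,1]$ with positive means, the two distribution-free rules of Hay, Russell, Tolpin and Shimony err with probability $T^{-\gamma+o(1)}$. We compute $\gamma$ and show that it is smaller than the exponent of UCB1 selecting its most-sampled arm. Improving the constant in their Hoeffding bound lowers $\gamma$. We then study Gaussian-shaped VOI estimates that retain their dependence on the lookahead, a family that includes the knowledge gradient. If the tied arms are not both deterministic, no choice of lookahead gives error below $\exp(-(\kappa+o(1))T^{1/3})$, for an explicit $\kappa$. Every fixed lookahead of length $o(T^{1/3})$ attains this rate, including the constant.

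## 1 Introduction

Many planning algorithms choose an action by simulating each candidate and comparing the average outcomes. Simulations are limited, so the algorithm must also choose which candidate to simulate next. Decision theory suggests sampling where new evidence would most improve the final choice. This paper asks how reliable that advice is when the budget is large.

Game playing illustrates the difficulty. Suppose two moves are equally good, perhaps because they are mirror images, while a better move loses its first few simulations. The two equal moves stay close, so one more sample always has some chance of reordering them. They can absorb nearly the whole budget while the better move goes unexamined.

Hay et al. (2012), building on Russell and Wefald (1991) and Tolpin and Shimony (2009), bounded the value of taking $N$ more samples of one arm without assuming a prior. Their two resulting rules, VOI and VOI+, beat the bandit algorithm UCB1 (Auer et al., 2002) in experiments. They also proposed refining the bounds through stronger concentration inequalities. A parallel line of work studies the exact one-sample value for normal rewards, known as the *knowledge gradient* (Gupta and Miescke, 1996; Frazier et al., 2008). Ryzhov (2016) found its limiting allocation, and Li and Gao (2022) gave finite-time bounds.

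Adaptive sampling is known to risk slow convergence. Bubeck et al. (2011) showed that bandit algorithms with logarithmic regret have at best polynomially small selection error, whereas uniform sampling has exponentially small error. Fan and Glynn (2021) expressed the tail exponents of bandit algorithms as ratios of rate functions. Closest to our work, Komiyama (2022) proved that even the Bayes-optimal policy for normal rewards can fail to converge exponentially. His bad event, an underestimated best arm together with two close competitors, is the starting point of our lower bounds. To our knowledge, exact rates in the presence of a tie were not known for any of the VOI rules above.

On the *tied problems* of Definition 7 we obtain the following rates. The constants $H$ and $\theta$ describe the lower tail of the best arm, and $\sigma^2$ is the sum of the variances of the tied arms. The first three rows assume rewards in $[0,1]$ with positive means. The last two assume sub-Gaussian rewards and $\sigma>0$.

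| Rule | $-\log(\text{error probability})$, to first order |
|---|---|
| VOI | $\frac{3+2\sqrt2}{8}H\log T$ |
| VOI+ | $\frac32H\log T$ |
| UCB1, selecting its most-sampled arm | at least $2H\log T$ |
| Lookahead $N$, with $T^{1/3}\ll N\ll T/\log^2T$ | $\frac{\pi\sigma}{2}\sqrt{HT/N}$ |
| Lookahead $N\ll T^{1/3}$ | $\frac34(\pi\sigma\theta)^{2/3}\,T^{1/3}$ |

No schedule of lookaheads improves on the last row. The cube root comes from balancing a large deviation against the confinement of a random walk, as in the trapping problem of Donsker and Varadhan (1975).

Sections 2 and 3 define the rules and describe how they err. Section 4 treats VOI, VOI+ and UCB1. Section 5 proves the lower bound for arbitrary lookahead and draws a consequence for problems without ties. Section 6 gives matching upper bounds.

## 2 On sampling rules for selection

**Definition 1.** *A **selection problem** has $k\ge3$ independent arms. Arm $i$ yields iid copies $X_{i,1},X_{i,2},\dots$ of a sub-Gaussian reward $X_i$ with mean $\mu_i$, and $\mu_1>\mu_i$ for $i\ne1$. A **rule** with budget $T$ samples each arm once and then repeatedly samples an arm of largest index $\Lambda_i$. After $T$ samples it selects an arm of highest sample mean. Its **error probability** $e_T$ is the probability that this is not arm 1.*

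Ties may be broken in any way that depends only on the past. On a fixed problem, the expected simple regret is within constant factors of $e_T$.

We regard all reward sequences as drawn in advance. Write $\bar X_i(n)$ for the mean of the first $n$ rewards of arm $i$, $n_i$ for its current count, and $\bar X_i=\bar X_i(n_i)$. Constants $c,C>0$ may depend on the problem, the rule and fixed auxiliary parameters, but not on $T$. Throughout, $T$ is sufficiently large.

**Definition 2.** *The **leader** $\alpha$ has the highest sample mean, and $\beta$ has the next highest. The **rival** of $\alpha$ is $\beta$, and the rival of every other arm is $\alpha$. The **gap** $\Delta_i$ is the absolute difference between the sample means of $i$ and its rival. A **profile** is a nonincreasing function $g:[0,\infty)\to(0,\infty)$ with $-\log g(z)\sim\varphi z^2$ as $z\to\infty$, for some $\varphi>0$.*

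The gap of an arm's rival never exceeds the arm's own gap.

**Definition 3.** *For rewards in $[0,1]$, put $p_\alpha=\bar X_\beta$ and $p_i=1-\bar X_\alpha$ for $i\ne\alpha$. A **square-root rule** with profile $g$ and power $a>0$ has index*
$$\Lambda_i=q_i\,n_i^{-a}g(z_i),\qquad z_i=\Delta_i\sqrt{n_i},$$
*where $q_i$ is a function of the current state with $p_i^2/2\le q_i\le1$.*

**Example 1** (VOI and VOI+). We drop the factor $N$ that is common to all arms in Equations (9) and (10) of Hay et al. The VOI rule then has
$$a=1,\qquad q_i=p_i,\qquad g(z)=2e^{-\varphi z^2},\qquad \varphi=8(\sqrt2-1)^2 .$$
The VOI+ index is $2n_i^{-3/2}\int_{z_i}^{z_i+p_i\sqrt{n_i}}e^{-y^2}dy$. Take $g(z)=2\int_z^\infty e^{-y^2}dy$. Since $g(z+u)\le e^{-u^2}g(z)$ for $z,u\ge0$, we have $q_i\ge1-e^{-p_i^2}\ge p_i^2/2$. So VOI+ is a square-root rule with $a=3/2$ and $\varphi=1$.

Theorem 18 of Hay et al. obtains the constant $8(\sqrt2-1)^2$ by minimizing over the ratio $n/N$. A direct use of Hoeffding's (1963) inequality keeps that ratio. Put
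$$h_N(n)=\sqrt{n(1+n/N)} .$$

**Proposition 4.** *For iid rewards in $[0,1]$ and $x\ge0$,*
$$\Pr\big(\bar X(n+N)-\bar X(n)\ge x\big)\le\exp\big(-2x^2h_N(n)^2\big),$$
*and likewise for a decrease by $x$.*

*Proof.* The difference is a linear combination of independent rewards. Its coefficients sum to zero, and their squares sum to $N/(n(n+N))$. Apply Hoeffding's inequality. □

The central limit theorem for fair coins shows that the constant 2 cannot be increased at any fixed ratio $n/N$. Integrating the bound over $x\ge\Delta_i$ gives an index of the following kind.

**Definition 5.** *A **lookahead rule** with profile $g$ has index*
$$\Lambda_i=g(z_i)/h_N(n_i),\qquad z_i=\Delta_i\,h_N(n_i).$$
*At each step the lookahead $N\in[1,\infty]$ is the same for all arms. It may depend on $T$ and on the history. It is **fixed** if it depends only on $T$.*

**Example 2** (Hoeffding and normal profiles). Proposition 4 gives $g(z)=\int_z^\infty e^{-2y^2}dy$. For normal rewards with common variance $s^2$ and flat priors, the exact value of $N$ further samples has profile $g(z)=\mathbb E(sZ-z)^+$, where $Z$ is standard normal. The case $N=1$ is the knowledge gradient, the myopic policy for this model.

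Two comparisons between indices will be used repeatedly.

**Lemma 6.** *Suppose arm $i$ is sampled, and let $r$ be its rival.*

*(a) Under a lookahead rule, every arm $j$ with $\Delta_j\le\Delta_i$ has $n_j\ge n_i$. In particular $n_r\ge n_i$. Under a square-root rule, $n_r\ge q_r^{1/a}n_i$.*

*(b) For every $\delta>0$ and every arm $j$, we have $z_i^2\le(1+\delta)z_j^2+C\log T$. For a square-root rule we assume here that $q_j$ is at least a positive constant.*

*Proof.* If $n_j<n_i$ and $\Delta_j\le\Delta_i$, then $g(z_j)\ge g(z_i)$. Comparing the remaining factors in $\Lambda_j\le\Lambda_i$ gives (a).

In (b), those factors have ratio at most polynomial in $T$, uniformly in $N$. Hence $-\log g(z_i)\le-\log g(z_j)+C\log T$. For any $\epsilon>0$, the function $-\log g(z)$ lies between $(1-\epsilon)\varphi z^2-C$ and $(1+\epsilon)\varphi z^2+C$. The claim follows. □

## 3 Ties and neglected arms

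**Definition 7.** *A selection problem is **tied** if*
$$\mu_1>\mu_2=\mu_3>\mu_4>\dots>\mu_k\qquad\text{and}\qquad\Pr(X_1<\mu_2)>0 .$$
*We call arms 2 and 3 the **pair** and write $\mu$ for their mean. Let $I(y)=\sup_\lambda\{\lambda y-\log\mathbb Ee^{\lambda X_1}\}$, and define*
$$\theta=\inf_{D>0}\frac{I(\mu-D)}{D},\qquad H=\inf_{D>0}\frac{I(\mu-D)}{D^2},\qquad\sigma^2=\operatorname{Var}X_2+\operatorname{Var}X_3 .$$

Both $\theta$ and $H$ are finite because $\Pr(X_1<\mu)>0$. Both are positive because $I(y)\ge c(\mu_1-y)^2$. For rewards in $[0,1]$ we may take $c=2$, so $H\ge2$.

For the rest of this section the problem is tied. Our lower bounds use the following events. Fix $\delta\in(0,1)$ and $D>0$ with $I(\mu-D)<\infty$. Choose $\eta\in(0,\delta D)$, with $2\eta<\mu-\mu_4$ if $k\ge4$.

- $\mathcal A_m$ is the event that $\bar X_1(n)\le\mu-D$ for all $n\le m$, and $\bar X_l(n)\le\mu_l+\eta$ for all $n$ and all $l\ge4$.
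- $\mathcal B$ is the event that $\bar X_2(n)\ge\mu-\eta$ and $\bar X_3(n)\ge\mu-\eta$ for all $n$.

The event $\mathcal A_m$ is independent of the rewards of the pair.

**Lemma 8.** *We have $\Pr(\mathcal B)>0$ and $\Pr(\mathcal A_m)\ge\exp(-mI(\mu-D)-o(m))$. On $\mathcal A_m\cap\mathcal B$, as long as $n_1\le m$, the pair has the two highest sample means and $\Delta_1\ge(1-\delta)D$. Under a lookahead rule, $|n_2-n_3|\le1$ during this time.*

*Proof.* A random walk with positive drift stays nonnegative forever with positive probability. This handles $\mathcal B$ and the arms $l\ge4$.

By Cramér's theorem, $\Pr(\bar X_1(m)\le\mu-D)=\exp(-mI(\mu-D)+o(m))$. If $m$ numbers have a nonpositive sum, then the cyclic shift starting just after their largest partial sum has all partial sums nonpositive. Apply this to the exchangeable variables $X_{1,n}-\mu+D$. It shows that imposing the condition for all $n\le m$ costs at most a factor $m$.

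The ordering of the arms and the bound on $\Delta_1$ follow from the choice of $\eta$. Arms 2 and 3 are then each other's rivals, so Lemma 6(a) keeps their counts within one. □

Thus on $\mathcal A_m\cap\mathcal B$ a rule errs unless it samples arm 1 at a time when $n_1=m$.

For the upper bounds, we show that almost every error involves a long contest within the pair. Put $b=\lceil T^{0.9}\rceil$ and $\eta_T=2T^{-1/8}$. Let $\mathcal G$ be the event
$$n(\bar X_i(n)-\mu_i)^2\le\sqrt T\quad\text{for all }i\text{ and all }n\le T .$$
A union bound gives $\Pr(\mathcal G^c)\le e^{-c\sqrt T}$, which is negligible in every result below.

**Lemma 9.** *Consider a lookahead rule, or a square-root rule with $\mu_k>0$. Suppose $\mathcal G$ holds and the rule errs. Whenever an arm with count at least $b$ is sampled, it and its rival form the pair, and $\bar X_\alpha\le\mu+\eta_T$. For a square-root rule, every $q_j$ is at least a positive constant at such a time.*

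*Proof.* Call an arm *accurate* if its count is at least $T^{3/4}$. Its sample mean is then within $T^{-1/8}$ of its mean. The sampled arm $i$ is accurate. Under a lookahead rule its rival $r$ is accurate by Lemma 6(a).

Under a square-root rule all means lie in $(0,1)$. Either $p_r=1-\bar X_i$ or $p_r\ge\bar X_i$, so $q_r\ge c$. Lemma 6(a) again makes $r$ accurate. The leader is one of $i,r$, and $\bar X_\beta\ge\min(\bar X_i,\bar X_r)$. Hence every $q_j\ge c$.

Suppose $\{i,r\}\ne\{2,3\}$. Then $\Delta_i\ge c$. Write $h(n)$ for $\sqrt n$ or $h_N(n)$, according to the rule. Lemma 6(b) gives $z_j^2\ge c\,h(b)^2$ for every $j$.

An inaccurate arm $j$ is not the leader, so $n_j\Delta_j^2\le Cn_j+2\sqrt T=O(T^{3/4})$. Since $h(n)^2/n$ is nondecreasing, this gives $z_j^2=O(T^{3/4}/b)\,h(b)^2$, a contradiction. So all arms are accurate from this time on, and the rule selects arm 1, contrary to assumption. □

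**Lemma 10.** *Let $I_0=I((\mu+\mu_1)/2)>0$ and $\delta>0$. For all $n\ge1$ and $d\ge0$,*
$$\Pr\big(\bar X_1(n)\le\mu+\eta_T-d\big)\le\exp\big(-n\max\{I_0,\ (1-\delta)\theta d,\ (1-\delta)Hd^2\}\big).\tag{1}$$
*For $\gamma>0$, let $\mathcal F_\gamma$ be the event that some $n$ has $\bar X_1(n)\le\mu+\eta_T$ and satisfies either $n>\log^2T$ or $n(\mu+\eta_T-\bar X_1(n))^2\ge\gamma\log T$. Then $\Pr(\mathcal F_\gamma)\le T^{-\gamma H+o(1)}$.*

*Proof.* The Chernoff exponent in (1) is $nI(\mu+\eta_T-d)\ge nI_0$. If $d\le\sqrt{\eta_T}$, then $I_0$ is the largest of the three terms. Otherwise $d-\eta_T\ge(1-\sqrt{\eta_T})d$, and the definitions of $\theta$ and $H$ apply.

For $\mathcal F_\gamma$, sum (1) over $n$. Use the first term for $n>\log^2T$ and the third for the remaining $n$. Then let $\delta\to0$. □

## 4 The square-root rules

**Theorem 11.** *On a tied problem with rewards in $[0,1]$ and $\mu_k>0$, every square-root rule has*
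$$e_T=T^{-aH/\varphi+o(1)} .$$

*Proof.* For the lower bound, choose $D$ with $I(\mu-D)\le(1+\delta)HD^2$, and also require $\eta<\min(\mu,1-\mu)$. Put
$$m=\left\lceil\frac{(1+\delta)\,a\log T}{\varphi(1-\delta)^2D^2}\right\rceil,\qquad\lambda=\sqrt{\log T}.$$
By the law of the iterated logarithm, with probability tending to one we have $n(\bar X_j(n)-\mu)^2\le\lambda$ for $j=2,3$ and all $n\le T$. The intersection of this event with $\mathcal B$ has probability at least $c$. Suppose that this intersection and $\mathcal A_m$ both hold, and consider a time with $n_1=m$.

- If $\bar X_\alpha>\mu+\eta$, then $z_\alpha^2\le n_\alpha\le\lambda/\eta^2$ and $p_\alpha\ge\mu-\eta$.
- Otherwise $p_2,p_3\ge c$, and an arm $j$ of the pair with the smaller count has $z_j^2\le4\lambda$.

In both cases an arm of the pair has index at least $T^{-a-o(1)}$. Arm 1 has index at most $g((1-\delta)D\sqrt m)=T^{-(1+\delta)a+o(1)}$, so it is not sampled. By Lemma 8,
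$$e_T\ge T^{-(1+\delta)^2(1-\delta)^{-2}aH/\varphi-o(1)} .$$

For the upper bound, suppose $\mathcal G$ holds and the rule errs. Consider the last sample of a most-sampled arm. Its count is then at least $T/k-1$, so its index is $O(T^{-a})$. By Lemma 9, arm 1 is not the leader, $\bar X_\alpha\le\mu+\eta_T$, and $q_1\ge c$. Therefore $n_1^{-a}g(z_1)=O(T^{-a})$.

Either $n_1>\log^2T$, or this forces $z_1^2\ge(1-\delta)(a/\varphi)\log T$. In both cases $\mathcal F_{(1-\delta)a/\varphi}$ occurs. Apply Lemma 10, and let $\delta\to0$ in both bounds. □

The lower bound also holds if the rule selects its most-sampled arm, because arm 1 receives only $O(\log T)$ samples on the event used.

We compare with UCB1, whose index after $t$ samples is $\bar X_i+\sqrt{2\log t/n_i}$.

**Theorem 12.** *On a tied problem with rewards in $[0,1]$, UCB1 errs with probability at most $T^{-2H+o(1)}$ if it selects a most-sampled arm. It errs with probability at most $T^{-4+o(1)}$ if it selects an arm of highest sample mean.*

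*Proof.* Assume $\mathcal G$, and consider the last sample of a most-sampled arm $i$. Then $t\ge T/k-1$, and every index is at most $\mu_i+\eta_T$. If $i\ne1$, the bound on the index of arm 1 implies $\mathcal F_{2-\delta}$ for any fixed $\delta\in(0,2)$. This proves the first claim.

Since $2H\ge4$, for the second claim we may assume $i=1$. Suppose $j\ne1$ is selected, with final count $n'$. Then $\bar X_j(n')\ge\mu_1-\eta_T$. The probability that this holds for some $n'>\log^2T$ is smaller than any power of $T$.

Otherwise let $n\le n'\le\log^2T$ be the count of $j$ at time $t$. The bound on its index gives
$$\bar X_j(n')-\bar X_j(n)\ge\sqrt{2\log t/n}-2\eta_T=(1-o(1))\sqrt{2\log T/n}.$$
By Proposition 4, this has probability at most $T^{-4+o(1)}$ for each of the $O(\log^4T)$ choices of $(j,n,n')$. □

**Example 3** (Three coins). Take Bernoulli arms with means $0.6,0.5,0.5$, for which $H\approx3.43$. The exponent of VOI is about $2.5$, and that of VOI+ is about $5.1$. UCB1 has exponent at least $6.8$ when it selects by count, and at least 4 when it selects by mean. Giving VOI the best possible constant $\varphi=2$ from Proposition 4 lowers its exponent to about $1.7$.

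## 5 Lower bounds for lookahead rules

In a square-root rule, the usual fluctuations of the pair give $z_j$ of order one. With a short lookahead they give $z_j$ of order $\sqrt{T/N}$, which sends the rule back to the other arms. An error now requires the pair to stay unusually close.

Consider a tied problem with $\sigma>0$, and let $S_n=n(\bar X_2(n)-\bar X_3(n))$. This is a centered random walk with step variance $\sigma^2$. We use the following case of the theorem of Mogul'skii (1974). For fixed $u,v>0$, if $w\to\infty$ and $w^2=o(r)$, then
$$\log\Pr\big(-uw\le S_n\le vw\text{ for all }n\le r\big)\sim-\frac{\pi^2\sigma^2r}{2(u+v)^2w^2}.\tag{2}$$
Put $\rho=\pi^2\sigma^2/16$ and
$$\kappa=\min_{x>0}\Big(\frac{\rho}{x^2}+\theta x\Big)=\tfrac34(\pi\sigma\theta)^{2/3}.$$

Let $d_n$ be the largest value of $|\bar X_2-\bar X_3|$ over the counts $(n,n)$, $(n,n+1)$ and $(n+1,n)$. Then
$$nd_n\le|S_n|+\max_{j=2,3}|X_{j,n+1}-\bar X_j(n)|.\tag{3}$$

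**Lemma 13.** *Suppose $w\to\infty$ and $E=T/w^2\to\infty$. Let the integer $n_0$ satisfy $E=o(n_0)$ and $n_0\log T=o(w^2)$. For fixed $x>0$ there is an event $\mathcal B'\subseteq\mathcal B$, determined by the pair, with $\Pr(\mathcal B')\ge\exp(-(\rho/x^2+o(1))E)$. On this event,*
$$nd_n^2\le C\log T\quad(n<n_0),\qquad nd_n\le(1+\delta)xw\quad(n\le T/2).$$

*Proof.* For $j=2,3$ and $n\le n_0$, require $\bar X_j(n)\ge\mu-\eta$ and $n(\bar X_j(n)-\mu)^2\le C\log T$. For large $C$, this has probability at least $\Pr(\mathcal B)-o(1)$.

Independently, require $|S_n-S_{n_0}|\le xw$ for $n_0\le n\le T/2$. By (2), this has probability $\exp(-(\rho/x^2+o(1))E)$.

Now discard two events. The first is that $|\bar X_j(n)-\mu|>\eta$ for some $j\in\{2,3\}$ and $n\ge n_0$. The second is that one of the first $T$ rewards of these arms differs from $\mu$ by more than $\delta xw/2$. Their probabilities are at most $Ce^{-cn_0}$ and $CTe^{-cw^2}$, both negligible by comparison.

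The remaining event lies in $\mathcal B$. For $n<n_0$, the first requirement gives $nd_n^2=O(\log T)$ and hence $nd_n=o(w)$. It also gives $|S_{n_0}|=o(w)$, so (3) covers $n\ge n_0$. □

**Theorem 14.** *On a tied problem with $\sigma>0$, every lookahead rule satisfies*
$$e_T\ge\exp\big(-(\kappa+o(1))\,T^{1/3}\big),$$
*however its lookahead is chosen.*

*Proof.* Apply Lemma 13 with $w=E=T^{1/3}$ and $n_0=\lceil\sqrt T\rceil$. Choose $D$ with $I(\mu-D)\le(1+\delta)\theta D$, and put
$$m=\left\lceil\frac{(1+\delta)^2xw}{(1-\delta)D}\right\rceil .$$
On $\mathcal A_m\cap\mathcal B'$, suppose arm 1 is sampled when $n_1=m$. Let $j$ be an arm of the pair with the smaller count $n$. By Lemma 8, $\Delta_j\le d_n$ and $\Delta_j\le\Delta_1$. Lemma 6(a) then gives $n\ge m$.

For every $N$, the ratio $h_N(n)/n$ decreases with $n$. Therefore
$$z_j\le(1+\delta)xw\,\frac{h_N(m)}m,\qquad z_1\ge(1-\delta)D\,h_N(m)\ge(1+\delta)z_j .$$
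Lemma 6(b) now gives $z_1^2\le z_1^2/(1+\delta)+C\log T$. This is impossible, since $z_1^2\ge(1-\delta)^2D^2m\ge cT^{1/3}$.

So the rule errs on $\mathcal A_m\cap\mathcal B'$. By independence,
$$-\log e_T\le\Big(\frac\rho{x^2}+\frac{(1+\delta)^3}{1-\delta}\,\theta x+o(1)\Big)T^{1/3}.$$
Let $\delta\to0$ and minimize over $x$. □

One lookahead suggested by Hay et al. is the remaining budget. This choice restores polynomial error.

**Proposition 15.** *On a tied problem with rewards in $[0,1]$ and $\sigma>0$, a lookahead rule that uses $N=T-t$ after $t$ samples has $e_T\ge T^{-C}$.*

*Proof.* Fix $D,\delta,\eta$ as in Section 3. Put $\ell=\log T$, $m=\lceil K\ell\rceil$ and $r=\lfloor(T-km)/2\rfloor-1$, where the constant $K$ is chosen below. Consider the event that $\mathcal B$ holds together with:

1. $|S_r|\le\sqrt\ell$;
2. $|S_n-S_r|\le\sqrt\ell$ for $r\le n\le T/2$;
3. $|S_n|\le3\sqrt{n\ell}$ and $|S_n-S_r|\le3\sqrt{(r-n)\ell}$ for $n\le r$.

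The conditions of $\mathcal B$ hold for $n\le\lceil\ell^2\rceil$ with probability at least $c$. Given those rewards, the Berry–Esseen theorem gives condition 1 probability at least $T^{-1/2}$. Condition 2 concerns $O(\ell)$ further steps, and has probability at least $c$ by Donsker's theorem. Condition 3 and the rest of $\mathcal B$ fail with probability $O(T^{-2})$ by Hoeffding's inequality. So the event has probability at least $cT^{-1/2}$.

Suppose $\mathcal A_m$ also holds. While every arm outside the pair has at most $m$ samples, let $j$ be an arm of the pair with the smaller count $n$. Then $N\ge\max(1,r-n)$, and (3) gives
$$z_j^2\le(|S_n|+1)^2(1/n+1/N)\le C\ell ,$$
with $C$ independent of $K$. An arm $i$ outside the pair with $m$ samples has $z_i^2\ge cK\ell$. For large $K$, Lemma 6(b) prevents it from being sampled. The rule therefore errs, and $\Pr(\mathcal A_m)\ge T^{-C}$. □

The weakness persists when the tie is only approximate.

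**Corollary 16.** *For Bernoulli arms with $1>\mu_1>\mu_2>\dots>\mu_k>0$, every square-root or lookahead rule has*
$$\limsup_{T\to\infty}\,-\tfrac1T\log e_T\le\mathrm{kl}(\mu_2,\mu_3),$$
*where $\mathrm{kl}$ is the Bernoulli relative entropy.*

*Proof.* Let $Q$ be the law obtained by raising $\mu_3$ to $\mu_2$. By Theorems 11 and 14, $Q(\text{error})=e^{-o(T)}$. Under $Q$, the log-likelihood ratio of the first $T$ rewards of arm 3 exceeds $T(\mathrm{kl}(\mu_2,\mu_3)+\delta)$ with probability at most $e^{-cT}$. Hence
$$e_T\ge e^{-T(\mathrm{kl}(\mu_2,\mu_3)+\delta)}\big(e^{-o(T)}-e^{-cT}\big).$$
Let $\delta\to0$. □

Uniform sampling has exponent at least $(\mu_1-\mu_2)^2/k$. A small gap between two inferior arms thus makes the exponent of these rules worse by an arbitrarily large factor.

## 6 Upper bounds for fixed lookahead

### 6.1 Exact rates

**Theorem 17.** *Consider a tied problem with $\sigma>0$ and a lookahead rule with fixed lookahead $N$.*

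*(i) If $N=o(T^{1/3})$, then $-\log e_T\sim\kappa\,T^{1/3}$.*

*(ii) If $N/T^{1/3}\to\infty$ and $N=o(T/\log^2T)$, then $-\log e_T\sim\frac{\pi\sigma}2\sqrt{HT/N}$.*

*Proof.* In case (i), put $w=T^{1/3}$ and $J(x)=\theta x$. In case (ii), put $w=(TN)^{1/4}$ and $J(x)=Hx^2$. Let $E=T/w^2$. In both cases $\log T=o(E)$, $E=O(T^{1/3})$ and $N\log T=o(w^2)$. In case (ii) we also have $E=w^2/N=o(N)$. The theorem asserts that
$$-\log e_T\sim E\,\min_{x>0}\big(\rho/x^2+J(x)\big).\tag{4}$$

*Lower bound on $e_T$.* Case (i) is Theorem 14. In case (ii), apply Lemma 13 with $n_0=\lceil N\sqrt{E/\log T}\rceil$, which meets its hypotheses and has $N=o(n_0)$. Choose $D$ with $I(\mu-D)\le(1+\delta)HD^2$, and put
$$m=\left\lceil\frac{(1+\delta)^4x^2E}{(1-\delta)^2D^2}\right\rceil .$$
On $\mathcal A_m\cap\mathcal B'$, consider a time with $n_1=m$. Let $j$ be an arm of the pair with the smaller count $n$.

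- If $n<n_0$, then $z_j^2\le C(1+n_0/N)\log T=o(E)$.
- If $n\ge n_0$, then $z_j^2\le(nd_n)^2(1/n+1/N)\le((1+\delta)^2+o(1))x^2E$.

Since $z_1^2\ge(1+\delta)^4x^2E$, Lemma 6(b) shows that arm 1 is not sampled. Multiply the probabilities in Lemmas 8 and 13, let $\delta\to0$, and minimize over $x$.

*Upper bound on $e_T$.* Let $r=\lfloor(T-kb)/2\rfloor$, and define the independent random variables
$$W=\max_{b\le n\le r}|S_n|,\qquad Y=\max_{n\le T}\sqrt{n(n+N)}\,\big(\mu+\eta_T-\bar X_1(n)\big)^+ .$$
Suppose $\mathcal G$ holds and the rule errs. By Lemma 9, no arm outside the pair receives more than $b$ samples. So an arm of the pair receives more than $r$.

Fix $n\in[b,r]$, and consider the first time that an arm $i$ of the pair is sampled at count $n$. By Lemma 9, its rival is the other arm of the pair. By Lemma 6(a), that arm also has count $n$. Thus $Nz_i^2\ge S_n^2$. At the same time, Lemma 9 gives $Nz_1^2\le Y^2$. Lemma 6(b) now yields $W^2\le(1+\delta)Y^2+CN\log T$, so
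$$W\le(1+\delta)Y+\delta w.\tag{5}$$

We estimate $W$ and $Y$ separately. If $W\le xw$, then the walk $S_n-S_b$, for $b\le n\le r$, stays in one of a fixed finite family of intervals $[-uw,vw]$ with $u,v>0$ and $u+v\le2x+\epsilon$. Since $r-b\sim T/2$ and $\epsilon>0$ is arbitrary, (2) gives
$$\Pr(W\le xw)\le\exp\big(-(\rho/x^2-o(1))E\big).\tag{6}$$

For $Y$, apply (1) with $d=xw/\sqrt{n(n+N)}$, and fix $\epsilon\in(0,1)$.

- In case (i), if $n\ge N/\epsilon$ then $nd\ge xE/\sqrt{1+\epsilon}$. Otherwise $nd^2\ge\epsilon x^2w^2/(2N)$, which is of larger order than $E$.
- In case (ii), if $n\le\epsilon N$ then $nd^2\ge x^2E/(1+\epsilon)$. Otherwise $nI_0$ is of larger order than $E$.

Summing over $n\le T$ costs a factor $e^{o(E)}$. Hence
$$\Pr(Y\ge xw)\le\exp\big(-(J(x)-o(1))E\big).\tag{7}$$

Choose $x_0$ so that $J(x_0)$ exceeds the minimum in (4). By (7), the event $Y\ge x_0w$ is negligible. Cover $[0,x_0]$ by finitely many intervals $[x,x+\delta)$. By independence, (6) and (7), the probability that (5) holds with $Y/w$ in such an interval is at most
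$$\exp\Big(-\Big[J(x)+\frac{\rho}{((1+\delta)(x+\delta)+\delta)^2}-o(1)\Big]E\Big).$$
Sum over the intervals and let $\delta\to0$. □

**Example 4** (Knowledge gradient). Consider a tied problem with normal rewards of common variance $s^2$. Then $\theta=2(\mu_1-\mu)/s^2$ and $\sigma^2=2s^2$. The knowledge gradient therefore has
$$e_T=\exp\left(-\Big(\frac32+o(1)\Big)\Big(\frac{\pi^2(\mu_1-\mu)^2\,T}{s^2}\Big)^{1/3}\right).$$

### 6.2 Arbitrary ties

With a short lookahead and no deterministic arms, other patterns of ties among the inferior arms cannot worsen the order $T^{1/3}$.

**Theorem 18.** *Consider any selection problem in which every arm has positive variance. A lookahead rule with fixed lookahead $N=o(T^{1/3})$ has $e_T\le\exp(-cT^{1/3})$.*

*Proof.* Put $w=T^{1/3}$. Call an arm *heavy* once its count is at least $T/(2k)$, and call a sample heavy if it is taken from a heavy arm. By Lemma 6(a), the rival of such an arm is heavy, and hence so is the leader.

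Let $\mathcal G'$ be the event that $n(\bar X_i(n)-\mu_i)^2\le\xi w$ for all $i$ and all $n\le T$. The constant $\xi\le1/(2k)$ is chosen below. This event fails with probability at most $e^{-cw}$.

*Step 1: an error requires small gaps.* Suppose $\mathcal G'$ holds and a heavy arm $i$ is sampled with $n_i\Delta_i>w$. Lemma 6(b) gives $(n_j+N)\,n_j\Delta_j^2\ge w^2/2$ for every $j$. An arm that is not heavy is not the leader, so it has $n_j\Delta_j^2\le Cn_j+2\xi w$.

Choose a small constant $c_0$. If $\xi\le c_0$, these two inequalities force $n_j>c_0w$ for every $j$. All later sample means are then within $\sqrt{\xi/c_0}$ of the true means. For small enough $\xi$, the rule selects arm 1. So if $\mathcal G'$ holds and the rule errs, every heavy sample is taken with $\Delta_i\le2kw/T$.

*Step 2: small gaps rarely persist.* There are at least $T/2-k$ heavy samples. Divide them, in order, into windows of $k\lceil w^2\rceil$, and consider the first $M=\lfloor w/(3k)\rfloor$ windows. A window starts just before its first heavy sample. Call it *quiet* if:

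- at its start, every heavy arm has $|\bar X_i-\mu_i|\le1/w$;
- no arm becomes heavy during it;
- each of its heavy samples is taken with $\Delta_i\le2kw/T$.

If $\mathcal G'$ holds and the rule errs, all but at most $k$ windows are quiet.

Condition on the history at the start of a window. Let $L$ be the set of heavy arms and $\alpha_0\in L$ the leader at that time. Let $R_i(u)$ be the sum of the next $u$ rewards of arm $i$, minus $u\mu_i$. With $K=14k$, consider the event that for all $u\le k\lceil w^2\rceil$,
$$R_{\alpha_0}(u)\ge\frac{Ku}w-w,\qquad R_i(u)\le w-\frac{Ku}w\quad(i\in L\setminus\{\alpha_0\}).$$
The variances are positive, so Donsker's theorem gives this event probability at least a constant $p>0$.

Suppose it occurs and the first two conditions for quietness hold. After $u$ further samples of an arm in $L$, its sample mean has moved by at least
$$\frac{(K-1)u}{wT}-\frac{2kw}T,$$
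measured upward for $\alpha_0$ and downward for the others. Some arm $i\in L$ is sampled in the window after it has already received at least $w^2/2$ samples there. If $i\ne\alpha_0$, compare it with $\alpha_0$. If $i=\alpha_0$, compare it with its rival, which lies in $L$. Either way,
$$\Delta_i\ge\Big(\frac{K-1}2-4k\Big)\frac wT>\frac{2kw}T ,$$
so the window is not quiet.

Each window is therefore quiet with conditional probability at most $1-p$. It follows that $e_T\le e^{-cw}+\binom Mk(1-p)^{M-k}$. □

## 7 Conclusion

On tied problems with bounded rewards, the distribution-free rules of Hay et al. converge polynomially, and a better constant in their bound lowers the exponent. When the tied arms are not both deterministic, retaining the lookahead improves the error to $\exp(-(\kappa+o(1))T^{1/3})$. The myopic choice $N=1$ attains this rate, and no rule in Definition 5 does better. These are large-budget statements about fixed problems. They are consistent with the advantage of VOI over UCB1 observed at moderate budgets on random problems.

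Several rates remain open. We have not found the constant when three or more arms tie, or the exact exponent when the lookahead is the remaining budget. It would also be useful to extend the analysis to search trees, where the rewards seen at the root are not stationary.
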